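\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dd}{\mathsf{d}}

\title{Exact Approximation Ratios for\\ Stationary Points of Task-Robust MAML}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Task-robust MAML seeks an initialization that minimizes the largest post-adaptation loss over a set of tasks. Outside a regime in which this objective is convex, its guarantees concern stationary points. We ask what stationarity implies about the worst-task loss, and answer exactly when the test losses are nonnegative and strongly convex with condition number $\kappa$. We assume no similarity between tasks, no relation between training and test losses, and no Lipschitz bound on Hessians. Let $\beta$ be the largest angle through which one inner step can turn a displacement. For one-step adaptation, every stationary point is within a factor $\big(\frac{1+\kappa\tan^2\beta}{1-\kappa\tan^2\beta}\big)^2$ of optimal when $\kappa\tan^2\beta<1$, and this factor is tight. Past that threshold, spurious strict local minima occur even when all losses share a minimizer. Dropping the Hessian from the meta-gradient \emph{improves} the worst-case ratio for the original objective, replacing $\beta$ by $\beta/2$. Evaluating the test gradient at a proximal point improves it further, to $1+\kappa\tan^2\beta$, at the rate $\mathcal O(1/\epsilon^2)$. This last ratio is optimal: any algorithm that beats it must receive a number of bits from the tasks that is exponential in the dimension.
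\end{abstract}

\section{Introduction}

Gradient-based meta-learning looks for an initialization from which a few gradient steps produce a good model. Model-Agnostic Meta-Learning (MAML) \citep{finn2017} measures success by the average loss after adaptation. An average can conceal failure on rare or difficult tasks, so \citet{collins2020} proposed Task-Robust MAML (TR-MAML), which minimizes the maximum. They proved convergence to a global solution when the adapted losses are convex, and to an $(\epsilon,\delta)$-stationary point otherwise.

The purpose of the formulation, however, is a small loss on the worst task, and only the first of these guarantees addresses that loss. Convexity does not survive adaptation in general. Even for strongly convex losses, the sufficient condition of \citet[Lemma 2]{collins2020} requires the inner step size to shrink as the gradients or third derivatives grow. This leaves a basic question: \emph{how much worse than optimal can the worst task be at a stationary point?} A second question follows. If the meta-gradient can vanish at a poor initialization, is it the right direction to follow?

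We settle both questions for strongly convex test losses. The paper makes three contributions, summarized in Table~\ref{tab}.
\begin{itemize}
\item We find the exact worst-case ratio between the objective at a stationary point and its minimum, for any number of inner steps. The ratio is finite precisely below an explicit inner step size, which is about $2/(M\sqrt\kappa)$ for one step on $M$-smooth, strongly convex losses. MAML has the same ratio, so task-robustness costs nothing by this measure.
\item We find the exact ratio for the first-order approximation, and it is strictly smaller whenever it is finite. We then introduce a proximal first-order direction with a still smaller ratio. Each direction attains its ratio up to an additive $\epsilon$ in $\mathcal O(1/\epsilon^2)$ iterations.
\item For one inner step, the setting of \citet{collins2020}, we prove that the proximal direction has the best ratio of any algorithm that receives subexponentially many bits from the tasks.
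\end{itemize}

\begin{table}[h]
\centering
\caption{Exact worst-case ratios for one inner step. The angle $\beta$ is defined in \eqref{eq:beta}. The example has $\kappa=100$ for both training and test losses, and inner step size $0.15/M$.}
\label{tab}
\vspace{2mm}
\begin{tabular}{lccc}
\toprule
Direction & Ratio & Finite if and only if & Example\\
\midrule
Meta-gradient & $\Big(\frac{1+\kappa\tan^2\beta}{1-\kappa\tan^2\beta}\Big)^2$ & $\kappa\tan^2\beta<1$ & $22.2$\\[2mm]
First-order & $\Big(\frac{1+\kappa\tan^2(\beta/2)}{1-\kappa\tan^2(\beta/2)}\Big)^2$ & $\kappa\tan^2(\beta/2)<1$ & $1.92$\\[2mm]
Proximal (optimal) & $1+\kappa\tan^2\beta$ & always & $1.65$\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Related Work.}
The closest global guarantees are those of \citet{finn2019} and \citet{collins2020}. They give strong convexity of the adapted loss when $\alpha L\rho<\mu(1-\alpha M)^2$, where $L$ bounds the gradients and $\rho$ is a Hessian Lipschitz constant. \citet{xu2021} obtain convergence for strongly convex tasks without convexity of the meta-objective, under step-size conditions that still involve Hessian regularity and task heterogeneity. \citet{wang2020} bound the optimality gap of stationary points of MAML by an approximation error of the model class. \citet{molybog2020} show that a single task passes a benign landscape on to MAML, and exhibit spurious minima for several linear-quadratic control tasks. To our knowledge, no earlier work identifies the worst-case ratio or the step size at which it diverges.

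First-order MAML is usually analyzed as a biased substitute for MAML \citep{fallah2020}, or as an inexact method for a sum of Moreau envelopes \citep{mishchenko2023}, the objective of \citet{zhou2019}. Our proximal step has a different role. It is applied to the test loss after adaptation and only selects the outer direction, so the adaptation rule and the objective are unchanged.

Several of our tools come from elsewhere. Approximation guarantees for stationary points are derived from inequalities like \eqref{eq:main} in submodular maximization \citep{hassani2017}. Adding the turning angles of positive definite matrices goes back to \citet{gustafson1968}, and our extremal quadratic is an equality case of Wielandt's inequality \citep{bauer1960}. Lemma~\ref{lem:test} combines interpolation inequalities in the manner of \citet{taylor2017}. Our rates use the standard analysis of \citet{nemirovski2009}. Reducing set disjointness to approximate optimization is also an established technique \citep{nisan2002}.

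\section{Problem Formulation}

There are $n$ tasks, and task $i$ has $m_i$ instances. Instance $(i,j)$ consists of a training loss $h_{ij}$ and a test loss $f_{ij}$ on $\R^d$. Let $U_{ij}(w)$ be the result of $k\ge1$ gradient steps of size $\alpha$ on $h_{ij}$, started at $w$. Define
\[
F_{ij}(w)=f_{ij}(U_{ij}(w)),\qquad F_i(w)=\frac1{m_i}\sum_{j=1}^{m_i}F_{ij}(w),\qquad \phi(w,p)=\sum_{i=1}^np_iF_i(w).
\]
Given a nonempty closed convex set $\W\subseteq\R^d$, the problem is
\begin{equation}\label{eq:problem}
\Phi^*=\min_{w\in\W}\Phi(w),\qquad \Phi(w)=\max_{i\in[n]}F_i(w)=\max_{p\in\Delta_n}\phi(w,p),
\end{equation}
where $\Delta_n$ is the probability simplex. The case $k=1$ is the TR-MAML objective, and the case $n=1$ is MAML. All norms are Euclidean. The following assumptions are in force throughout.

\begin{assumption}\label{as:test}
Each $f_{ij}$ is nonnegative, $\mu$-strongly convex and $M$-smooth, with $0<\mu<M$. We write $\kappa=M/\mu$.
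\end{assumption}

\begin{assumption}\label{as:train}
Each $h_{ij}$ is twice continuously differentiable with $-HI\preceq\nabla^2h_{ij}\preceq MI$, where $H>-M$. The inner step size satisfies $0<\alpha<1/M$.
\end{assumption}

Taking $H=-\mu$ makes the training losses $\mu$-strongly convex, while $H>0$ allows them to be nonconvex. The Jacobian of one inner step is symmetric with spectrum in $[a,b]$. We set
\begin{equation}\label{eq:beta}
a=1-\alpha M,\qquad b=1+\alpha H,\qquad \nu=\sqrt{ab},\qquad \beta=\arcsin\frac{b-a}{b+a}\in(0,\pi/2).
\end{equation}
Thus $\tan^2\beta=\alpha^2(M+H)^2/(4ab)$.

\section{Algorithm}

We compare three outer directions for an instance with test loss $f$ and adaptation map $U$. Write $x=U(w)$, and let $J(w)$ be the Jacobian of $U$. The directions are
\[
G^{\rm ex}(w)=J(w)^\top\nabla f(x),\qquad G^{\rm fo}(w)=\nabla f(x),\qquad G^{\rm px}(w)=\nabla f(z).
\]
The first is the exact meta-gradient and the second is its usual first-order approximation. The third is defined when $k\beta<\pi/2$, which always holds for $k=1$, by
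\begin{equation}\label{eq:prox}
z=\operatorname*{argmin}_{z'\in\R^d}\Big\{f(z')+\frac{\|z'-x\|^2}{2\lambda}\Big\},\qquad \lambda=\frac{\tan^2(k\beta)}{\mu}.
\end{equation}
This subproblem has condition number at most $1+\kappa\tan^2(k\beta)$, so gradient descent solves it at a linear rate without Hessians.

Fix one of the three directions. Let $G_{ij}$ be its value for instance $(i,j)$, and put $G_i=m_i^{-1}\sum_jG_{ij}$. We call $(w,p)\in\W\times\Delta_n$ \emph{stationary for $G$} if
\[
\phi(w,p)=\Phi(w)\qquad\text{and}\qquad \sum_ip_i\ip{G_i(w)}{u-w}\ge0\quad\text{for all }u\in\W.
\]
For $G^{\rm ex}$ and $\W=\R^d$, this is $(0,0)$-stationarity in the sense of \citet{collins2020}. We use $G$ in either of two outer loops, both started at any $w^1\in\W$.

\medskip\noindent\textbf{Loop A (descent-ascent).} Let $p^1$ be uniform. At iteration $t$, draw $i$ uniformly from $[n]$ and $j$ uniformly from $[m_i]$, and set
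\[
w^{t+1}=\Pi_\W\big(w^t-\eta_w\,np_i^t\,G_{ij}(w^t)\big),\qquad p^{t+1}=\Pi_{\Delta_n}\big(p^t+\eta_p\,nF_{ij}(w^t)e_i\big).
\]
With $G^{\rm ex}$, this is the TR-MAML iteration with batch size one.

\medskip\noindent\textbf{Loop B (worst task).} Fix a tolerance $\xi\ge0$. At iteration $t$, choose $i$ with $F_i(w^t)\ge\Phi(w^t)-\xi$ and a vector $g^t$ with $\|g^t-G_i(w^t)\|\le\xi$. Set $w^{t+1}=\Pi_\W(w^t-\eta_wg^t)$. The tolerance accounts for rounding and for solving \eqref{eq:prox} inexactly.

\section{Convergence Analysis}

To compare $w$ with another initialization $u$, we need the displacement $U(w)-U(u)$. The meta-gradient predicts it by $J(w)(w-u)$, and the first-order direction predicts it by a multiple of $w-u$. Errors in both direction and length matter once instances are averaged. We measure them together by
\[
\dd(v,v')=\arccos\frac{2\ip v{v'}}{\|v\|^2+\|v'\|^2},\qquad v,v'\ne0 .
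\]
Proofs are deferred to the appendix.

\begin{lemma}\label{lem:angle}
The function $\dd$ satisfies the triangle inequality. For $w\ne u$, put $v=w-u$ and $D=U(w)-U(u)$. Then $\|D\|\ge a^k\|v\|$, and
\[
\dd(D,\nu^kv)\le k\beta,\qquad \dd(D,J(w)v)\le2k\beta .
\]
\end{lemma}

The lower bound on $\|D\|$ makes $\Phi$ coercive, so \eqref{eq:problem} has a minimizer $w^*$. The factor of two arises because the true displacement and its linearization can turn in opposite directions.

The next lemma converts a prediction error into a multiplicative error in the loss. Define
\[
\omega_0=2\arctan\frac1{\sqrt\kappa}<\frac\pi2,\qquad \theta(\omega)=\frac{1-\kappa\tan^2(\omega/2)}{1+\kappa\tan^2(\omega/2)}\quad(0<\omega\le\omega_0).
\]

\begin{lemma}\label{lem:test}
Let $f$ satisfy Assumption~\ref{as:test}, let $D=x-y\ne0$, and suppose that $\dd(D,D')\le\omega$ with $0<\omega<\pi/2$.
\begin{enumerate}
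\item[(i)] If $\omega<\omega_0$, then $\ip{\nabla f(x)}{D'}\ge\theta(\omega)f(x)-f(y)/\theta(\omega)$.
\item[(ii)] If $z$ minimizes $f+\|\cdot-x\|^2/(2\lambda)$ with $\lambda=\tan^2\omega/\mu$, then
\[
\sec\omega\,\ip{\nabla f(z)}{D'}\ge\frac{f(x)}{1+\kappa\tan^2\omega}-f(y).
\]
\end{enumerate}
\end{lemma}

\noindent\textbf{Stationary Points.} Together, the lemmas give a global substitute for the gradient inequality of a convex function.

\begin{theorem}\label{thm:main}
Let $G$ be one of the following directions, and assume the condition in its row.
\[
\begin{array}{cccc}
\toprule
G & \text{condition} & R & c\\
\midrule
G^{\rm ex} & 2k\beta<\omega_0 & \theta(2k\beta)^{-2} & \theta(2k\beta)\\
G^{\rm fo} & k\beta<\omega_0 & \theta(k\beta)^{-2} & \theta(k\beta)/\nu^k\\
G^{\rm px} & k\beta<\pi/2 & 1+\kappa\tan^2(k\beta) & \cos(k\beta)/(R\nu^k)\\
\bottomrule
\end{array}
\]
Then, for every instance and all $w,u\in\R^d$,
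\begin{equation}\label{eq:main}
\ip{G_{ij}(w)}{w-u}\ge c\,\big(F_{ij}(w)-R\,F_{ij}(u)\big).
\end{equation}
In particular, every pair $(w,p)$ that is stationary for $G$ satisfies $\Phi(w)\le R\,\Phi^*$.
\end{theorem}

For $k=1$, the condition for the meta-gradient is
\begin{equation}\label{eq:threshold}
\alpha<\alpha^*:=\frac{2}{(M-H)+(M+H)\sqrt{\kappa+1}} .
\end{equation}
Below this step size, every stationary point is globally optimal whenever $\Phi^*=0$. The bound also extends to approximate stationarity.

\begin{corollary}\label{cor}
Let $\W=\R^d$, $2k\beta<\omega_0$ and $\theta=\theta(2k\beta)$. If $\|\nabla_w\phi(w,p)\|\le\epsilon$ and $\phi(w,p)\ge\Phi(w)-\delta$, then
\[
\sqrt{\Phi(w)}\le\frac1\theta\Big(\sqrt{\Phi^*}+\frac{\epsilon}{a^k}\sqrt{\frac2\mu}\Big)+\sqrt\delta .
\]
\end{corollary}

\noindent\textbf{Rates.} Inequality \eqref{eq:main} holds everywhere, so an algorithm can attain the ratio $R$ without first reaching a stationary point.

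\begin{theorem}\label{thm:rate}
In the setting of Theorem~\ref{thm:main}, suppose that $\W$ has diameter at most $D_\W$, and that $F_{ij}\le B$ and $\|G_{ij}\|\le L$ on $\W$.
\begin{enumerate}
\item[(i)] With $\eta_w=D_\W/(L\sqrt{nT})$ and $\eta_p=1/(nB\sqrt T)$, Loop A satisfies
\[
\E\Big[\max_{i\in[n]}\frac1T\sum_{t=1}^TF_i(w^t)\Big]\le R\,\Phi^*+\frac{\sqrt n\,LD_\W/c+3nB}{\sqrt T}.
\]
\item[(ii)] With $\eta_w=D_\W/((L+\xi)\sqrt T)$, Loop B satisfies
\[
\min_{t\le T}\Phi(w^t)\le R\,\Phi^*+\xi+\frac{D_\W}{c}\Big(\frac{L+\xi}{\sqrt T}+\xi\Big).
\]
\end{enumerate}
\end{theorem}

Part (i) controls each task's expected loss when the initialization is a uniformly random iterate. Part (ii) gives one initialization that serves all tasks, at the cost of evaluating every task at each iteration. Both need $\mathcal O(1/\epsilon^2)$ iterations for additive error $\epsilon$, although $\Phi$ may be nonconvex.

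\section{Lower Bounds}

\noindent\textbf{Stationary Points.} The first two rows of Theorem~\ref{thm:main} cannot be improved, even for two tasks in the plane.

\begin{theorem}\label{thm:tight}
Fix $\mu,M,H,\alpha$ and $k$. Let $(G,\omega)$ be $(G^{\rm ex},2k\beta)$ or $(G^{\rm fo},k\beta)$. Put $R=\theta(\omega)^{-2}$ if $\omega<\omega_0$, and $R=\infty$ otherwise. For every $R'\in(0,R)$ there is a problem with $d=n=2$, $m_1=m_2=1$ and $\W=\R^2$, and a pair $(\bar w,p)$ stationary for $G$, such that
\[
\Phi(\bar w)>R'\,\Phi^* .
\]
The test losses are quadratic, and the training losses are $C^\infty$ and quadratic outside a compact set. The problem can be chosen so that the following also hold.
\begin{enumerate}
\item[(i)] If $G=G^{\rm ex}$, then $\bar w$ is a strict local minimizer of $\Phi$.
\item[(ii)] If $\omega>\omega_0$, then $\Phi^*=0$. If in addition $k=1$ and $H=-\mu$, all four losses attain the minimum value zero at the same point.
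\end{enumerate}
The same statements hold for the MAML objective $(F_1+F_2)/2$.
\end{theorem}

Hence \eqref{eq:threshold} is the sharp threshold for spurious local minima among strongly convex tasks with a common zero-loss solution. The theorem also shows that the ordering in Table~\ref{tab} is real. That ordering concerns worst cases: on a problem whose adapted losses are convex, the stationary points of the meta-gradient are of course optimal.

\medskip\noindent\textbf{Arbitrary Algorithms.} We now allow any method of meta-training. Player $i$ holds the losses of task $i$ and has unlimited computing power. The players share random bits and write messages on a common board. The output must be determined by the board and the shared bits. An algorithm that makes $Q$ queries to individual tasks, each answered with $\ell$ bits, is such a protocol with $Q\ell$ bits. This covers finite-precision derivatives of every order, proximal points, and even global minimization of a single adapted loss.

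\begin{theorem}\label{thm:comm}
Let $k=1$, fix $\mu,M,H,\alpha$, and let $1\le R'<1+\kappa\tan^2\beta$. There are constants $n$, $r_0$ and $c_0>0$ such that the following holds for all sufficiently large $d$. Let $\W\subseteq\R^d$ be any closed convex set containing the ball of radius $r_0$ about the origin. Suppose that, on every problem with $n$ tasks of one instance each, a protocol returns $\hat w\in\W$ with
\[
\Phi(\hat w)\le R'\,\Phi^*+c_0
\]
with probability at least $2/3$. Then it uses at least $e^{c_0d}$ bits in the worst case. This remains true if the test losses are quadratic and the training losses are $C^\infty$ with Lipschitz Hessians. It also holds for the average of the $n$ tasks.
\end{theorem}

When $\W$ is that ball, $B$, $L$ and $D_\W$ are bounded independently of $d$ on the hard problems. Loop B with $G^{\rm px}$ and rounded messages then reaches $(1+\kappa\tan^2\beta)\Phi^*+\epsilon$ with $\mathcal O(d\,\epsilon^{-2}\log(d/\epsilon))$ bits. The boundary between polynomial and exponential communication therefore lies exactly at the ratio
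\[
1+\frac{\kappa\,\alpha^2(M+H)^2}{4(1-\alpha M)(1+\alpha H)} .
\]

\section{Conclusion}

For strongly convex test losses, stationarity in task-robust MAML guarantees an explicit approximation ratio below a critical inner step size, and no ratio above it. The first-order direction has a better worst-case guarantee for the same objective, and for one inner step a proximal correction makes it optimal. Two cases remain open. We have not shown that the proximal ratio is optimal for $k\ge2$. Our lower bounds also use distinct training and test losses, as the TR-MAML objective permits, so the exact ratios may be smaller when the two are required to coincide.

\appendix
\begin{center}\LARGE\textbf{Appendix}\end{center}

\section{Statement of Known Results}

If $q$ is convex and $\ell$-smooth on $\R^d$, then \citep[Theorem 2.1.5]{nesterov2004}
\begin{equation}\label{eq:interp}
q(y)\ge q(x)+\ip{\nabla q(x)}{y-x}+\frac1{2\ell}\|\nabla q(x)-\nabla q(y)\|^2 .
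\end{equation}
If also $q\ge0$, then $\|\nabla q\|^2\le2\ell q$, and hence $\sqrt q$ is $\sqrt{\ell/2}$-Lipschitz. For $A,A'>0$, Cauchy--Schwarz gives
\begin{equation}\label{eq:cs}
\frac{\|v\|^2}{A}+\frac{\|v'\|^2}{A'}\ge\frac{\|v+v'\|^2}{A+A'} .
\end{equation}
The next three results are needed only for Theorem~\ref{thm:comm}.

\begin{fact}[\citealp{wells1973,legruyer2009}]\label{f:wells}
Let $E\subseteq\R^d$ be closed. Suppose that $q:E\to\R$ and $\Gamma:E\to\R^d$ satisfy, for all $z,z'\in E$,
\[
\big|q(z)-q(z')-\tfrac12\ip{\Gamma(z)+\Gamma(z')}{z-z'}\big|\le\tfrac14\big(\|z-z'\|^2-\|\Gamma(z)-\Gamma(z')\|^2\big).
\]
Then $q$ extends to a function on $\R^d$ whose gradient is $1$-Lipschitz and equals $\Gamma$ on $E$.
\end{fact}

\begin{fact}[\citealp{baryossef2004}]\label{f:disj}
Suppose that $n\ge2$ players hold sets $S_1,\dots,S_n\subseteq[N]$. The sets are promised either to be pairwise disjoint, or to share one element and be otherwise disjoint. Every randomized blackboard protocol that distinguishes these cases with probability at least $2/3$ uses $\Omega(N/n^2)$ bits.
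\end{fact}

\begin{fact}[\citealp{ball1997}, Lemma 2.2]\label{f:cap}
If $u$ is uniform on the unit sphere of $\R^{d}$ and $v$ is a unit vector, then $\Pr(\ip uv>s)\le e^{-ds^2/2}$ for $0\le s<1$.
\end{fact}

\section{Proof of Lemma~\ref{lem:angle}}

\begin{proof}
Map $v\ne0$ to the function $r\mapsto\sqrt2\,e^{-r\|v\|^2}v$ in $L^2([0,\infty);\R^d)$. The images of $v$ and $v'$ have inner product $2\ip v{v'}/(\|v\|^2+\|v'\|^2)$. They are therefore unit vectors at angle $\dd(v,v')$, and the triangle inequality follows from the one for angles. Note also that $\dd$ is unchanged when both arguments are multiplied by the same positive number.

Let $S$ be symmetric with spectrum in $[a,b]$. Since $(S-aI)(bI-S)\succeq0$, we have $\|Sv\|^2+ab\|v\|^2\le(a+b)\ip v{Sv}$. Hence
\[
\cos\dd(Sv,\nu v)=\frac{2\nu\ip v{Sv}}{\|Sv\|^2+ab\|v\|^2}\ge\frac{2\sqrt{ab}}{a+b}=\cos\beta .
\]
By scale invariance and the triangle inequality, any $k$ such matrices satisfy
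\begin{equation}\label{eq:product}
\dd(S_{k-1}\cdots S_0v,\ \nu^kv)\le k\beta .
\end{equation}
Let $w_l$ and $u_l$ be the inner iterates from $w$ and $u$. Then $w_{l+1}-u_{l+1}=S_l(w_l-u_l)$, where
\[
S_l=I-\alpha\int_0^1\nabla^2h\big(u_l+r(w_l-u_l)\big)\,dr
\]
is symmetric with spectrum in $[a,b]$. Thus $\|D\|\ge a^k\|v\|$, and \eqref{eq:product} gives $\dd(D,\nu^kv)\le k\beta$. The Jacobian $J(w)$ is a product of the $k$ matrices $I-\alpha\nabla^2h(w_l)$, so \eqref{eq:product} also gives $\dd(J(w)v,\nu^kv)\le k\beta$. The triangle inequality completes the proof.
\end{proof}

\section{Proof of Lemma~\ref{lem:test}}

\begin{proof}
The hypothesis $\dd(D,D')\le\omega$ says that $\|D\|^2+\|D'\|^2\le2\sec\omega\,\ip D{D'}$. Equivalently, $\|D'-\sec\omega\,D\|\le\tan\omega\,\|D\|$. Every vector $g$ therefore satisfies
\begin{equation}\label{eq:ball}
\ip g{D'}\ge\sec\omega\,\ip gD-\tan\omega\,\|g\|\|D\| .
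\end{equation}

\noindent\textbf{Part (i).} Write $s=\tan(\omega/2)$, $\theta=\theta(\omega)\in(0,1)$ and $g=\nabla f(x)$. Note that $(1-\theta)/(1+\theta)=\kappa s^2$. Translate so that $f$ is minimized at the origin. Then $q=f-\frac\mu2\|\cdot\|^2$ is nonnegative, convex and $\ell$-smooth, with $\ell=M-\mu$. We apply \eqref{eq:interp}, then $q\ge\|\nabla q\|^2/(2\ell)$, and then \eqref{eq:cs}:
\begin{align*}
\ip{\nabla q(x)}D-\theta q(x)+\frac{q(y)}\theta
&\ge(1-\theta)q(x)+\frac{1-\theta}\theta q(y)+\frac{\|\nabla q(x)-\nabla q(y)\|^2}{2\ell}\\
&\ge\frac{(1-\theta)\|\nabla q(x)\|^2+\frac{1-\theta}{\theta}\|\nabla q(y)\|^2+\|\nabla q(x)-\nabla q(y)\|^2}{2\ell}\\
&\ge\frac{1-\theta}{\ell}\|\nabla q(x)\|^2=\frac{1-\theta}{\ell}\|g-\mu x\|^2 .
\end{align*}
The quadratic part of $f$ satisfies the identity
\[
\mu\ip xD-\frac{\theta\mu}2\|x\|^2+\frac\mu{2\theta}\|y\|^2=(1-\theta)\mu\|x\|^2+\frac\mu{2\theta}\|D-(1-\theta)x\|^2 .
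\]
Add the two relations and use
\[
\frac{\|g-\mu x\|^2}\ell+\mu\|x\|^2=\frac{\|g\|^2}M+\frac{M}{\kappa-1}\Big\|x-\frac gM\Big\|^2 .
\]
With $v=(1-\theta)g/M$ and $x'=(1-\theta)x$, the result is
\[
\mathcal E:=\ip gD-\theta f(x)+\frac{f(y)}\theta\ge\frac M{1-\theta}\Big[\|v\|^2+\frac{\|x'-v\|^2}{\kappa-1}+\frac{\|D-x'\|^2}{2\kappa\theta/(1-\theta)}\Big].
\]
Since $2\kappa\theta/(1-\theta)=s^{-2}-\kappa$, inequality \eqref{eq:cs} shows that the bracket is at least
\[
\|v\|^2+\frac{s^2\|D-v\|^2}{1-s^2}=\frac{\|v\|^2+s^2\|D\|^2-2s^2\ip vD}{1-s^2}\ge\frac{2s\|v\|\|D\|-2s^2\ip vD}{1-s^2}.
\]
Now $2s/(1-s^2)=\tan\omega$ and $2s^2/(1-s^2)=\sec\omega-1$. Hence $\mathcal E\ge\tan\omega\,\|g\|\|D\|-(\sec\omega-1)\ip gD$, which rearranges to
\[
\sec\omega\,\ip gD-\tan\omega\,\|g\|\|D\|\ge\theta f(x)-f(y)/\theta .
\]
Combining this with \eqref{eq:ball} proves (i).

\medskip\noindent\textbf{Part (ii).} Now let $g=\nabla f(z)$, so that $x=z+\lambda g$ and $y-z=\lambda g-D$. Put $e=f(z)+\frac\lambda2\|g\|^2$. By strong convexity and $1+\mu\lambda=\sec^2\omega$,
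\begin{align*}
f(y)&\ge f(z)+\ip g{\lambda g-D}+\frac\mu2\|\lambda g-D\|^2\\
&=e+\frac{\lambda\sec^2\omega}2\|g\|^2+\frac\mu2\|D\|^2-\sec^2\omega\,\ip gD\\
&\ge e+\sec\omega\tan\omega\,\|g\|\|D\|-\sec^2\omega\,\ip gD\\
&\ge e-\sec\omega\,\ip g{D'} .
\end{align*}
The last two steps use the arithmetic-geometric mean inequality and \eqref{eq:ball}. Finally, smoothness and $\|g\|^2\le2Mf(z)$ give
\[
f(x)\le f(z)+\lambda\|g\|^2+\frac{M\lambda^2}2\|g\|^2\le(1+\lambda M)\,e .
\]
Since $\lambda M=\kappa\tan^2\omega$, this proves (ii).
\end{proof}

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $w=u$, then \eqref{eq:main} holds because $R\ge1$ and $F_{ij}\ge0$. Otherwise put $x=U(w)$ and $y=U(u)$. By Lemma~\ref{lem:angle}, we may apply Lemma~\ref{lem:test} as follows.
\begin{itemize}
\item For $G^{\rm ex}$, use part (i) with $D'=J(w)(w-u)$ and $\omega=2k\beta$.
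\item For $G^{\rm fo}$, use part (i) with $D'=\nu^k(w-u)$ and $\omega=k\beta$.
\item For $G^{\rm px}$, use part (ii) with $D'=\nu^k(w-u)$ and $\omega=k\beta$.
\end{itemize}
Each case gives \eqref{eq:main}. Take $u=w^*$ and average with weights $p_i/m_i$. Since $\phi(w^*,p)\le\Phi^*$, we obtain
\begin{equation}\label{eq:avg}
\sum_ip_i\ip{G_i(w)}{w-w^*}\ge c\,\big(\phi(w,p)-R\,\Phi^*\big)\qquad\text{for all }w\in\R^d,\ p\in\Delta_n.
\end{equation}
At a stationary pair, the left side is nonpositive and $\phi(w,p)=\Phi(w)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Put $X=\sqrt{\Phi(w)}$ and $Y=\sqrt{\Phi^*}$. Any point $x$ lies within $\sqrt{2f_{ij}(x)/\mu}$ of the minimizer of $f_{ij}$. Lemma~\ref{lem:angle} therefore gives
\[
a^k\|w-w^*\|\le\sqrt{2/\mu}\,\Big(\sqrt{F_{ij}(w)}+\sqrt{F_{ij}(w^*)}\Big).
\]
Averaging over $j$ and using concavity of the square root yields $a^k\|w-w^*\|\le\sqrt{2/\mu}\,(X+Y)$. With $\epsilon'=\epsilon a^{-k}\sqrt{2/\mu}$, inequality \eqref{eq:avg} now implies
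\[
X^2-Y^2/\theta^2\le\delta+(\epsilon'/\theta)(X+Y/\theta).
\]
If $X\le\sqrt\delta$, there is nothing to prove. Otherwise divide by $X+Y/\theta>\sqrt\delta$ to get $X-Y/\theta\le\sqrt\delta+\epsilon'/\theta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:rate}}

\begin{proof}
Consider projected steps $v^{t+1}=\Pi(v^t-\eta g^t)$ on a closed convex set. Expanding $\|v^t-\eta g^t-v\|^2$ and telescoping gives, for every feasible $v$,
\begin{equation}\label{eq:regret}
\sum_{t=1}^T\ip{g^t}{v^t-v}\le\frac{\|v^1-v\|^2}{2\eta}+\frac\eta2\sum_{t=1}^T\|g^t\|^2 .
\end{equation}

\noindent\textbf{Part (i).} Given the past, the vector $np_i^tG_{ij}(w^t)$ has mean $\sum_ip_i^tG_i(w^t)$ and second moment at most $nL^2$. Taking expectations in \eqref{eq:regret} with $v=w^*$ and applying \eqref{eq:avg},
\begin{equation}\label{eq:wside}
\E\sum_{t=1}^T\phi(w^t,p^t)\le TR\,\Phi^*+\frac{LD_\W\sqrt{nT}}c .
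\end{equation}
Let $V^t=(F_i(w^t))_{i\le n}$, and let $\hat V^t=nF_{ij}(w^t)e_i$ be its unbiased estimate. Since $\|\hat V^t\|\le nB$ and $\Delta_n$ has diameter at most $\sqrt2$, inequality \eqref{eq:regret} gives
\[
\max_{p\in\Delta_n}\sum_t\ip{\hat V^t}{p-p^t}\le\tfrac32nB\sqrt T .
\]
The vectors $V^t-\hat V^t$ are martingale differences with second moments at most $n^2B^2$. Hence $\E\ip{V^t-\hat V^t}{p^t}=0$, and
\[
\E\max_{p\in\Delta_n}\sum_t\ip{V^t-\hat V^t}p\le\E\Big\|\sum_t(V^t-\hat V^t)\Big\|\le nB\sqrt T .
\]
It follows that $\E\max_i\sum_tF_i(w^t)\le\E\sum_t\phi(w^t,p^t)+3nB\sqrt T$. Combine this with \eqref{eq:wside} and divide by $T$.

\medskip\noindent\textbf{Part (ii).} Applying \eqref{eq:avg} to the selected task gives
\[
\ip{g^t}{w^t-w^*}\ge c\,\big(\Phi(w^t)-\xi-R\,\Phi^*\big)-\xi D_\W .
\]
By \eqref{eq:regret}, the left sides sum to at most $(L+\xi)D_\W\sqrt T$. Divide by $cT$ and bound the minimum by the average.
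\end{proof}

\section{Proof of Theorem~\ref{thm:tight}}

A standard logarithmic cutoff lets us change a Hessian near a point while keeping the value and gradient at that point.

\begin{lemma}\label{lem:cut}
Let $A$ and $A'$ be symmetric with spectra in the open interval $(a,b)$. There is $\sigma\in(0,1)$ such that, for every $r>0$, some $C^\infty$ function $\psi$ satisfies
\[
\psi(z)=\tfrac12\ip z{(A'-A)z}\ \text{ for }\|z\|\le\sigma r,\qquad \psi(z)=0\ \text{ for }\|z\|\ge r,
\]
and $aI\preceq A+\nabla^2\psi\preceq bI$ everywhere.
\end{lemma}

\begin{proof}
Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,-1]$ and $0$ on $[0,\infty)$. For $\eta\in(0,1)$, let $\zeta(z)=\chi(\eta\log(\|z\|/r))$ with $\zeta(0)=1$, and let $\psi(z)=\frac12\zeta(z)\ip z{(A'-A)z}$. We have $\|\nabla\zeta(z)\|\le C\eta/\|z\|$ and $\|\nabla^2\zeta(z)\|\le C\eta/\|z\|^2$, where $C$ depends only on $\chi$. Therefore
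\[
A+\nabla^2\psi=(1-\zeta)A+\zeta A'+\mathcal O(\eta\|A'-A\|),
\]
uniformly in $z$ and $r$. Choose $\eta$ small enough and put $\sigma=e^{-1/\eta}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Choose $\beta'\in(0,\beta)$ so that $\omega'=\omega\beta'/\beta$ satisfies $\omega'\le\omega_0$ and $R'\theta(\omega')^2<1$. If $\omega>\omega_0$, choose it so that $\omega'=\omega_0$. Write $\theta=\theta(\omega')$, $s=\tan(\omega'/2)$ and $\gamma=(a+b)/2$.

\medskip\noindent\textbf{The matrices.} Put $a'=\gamma(1-\sin\beta')$ and $b'=\gamma(1+\sin\beta')$, so that $a<a'<b'<b$. The matrix $\operatorname{diag}(a',b')$ sends $(\sqrt{b'},\sqrt{a'})$ to a positive multiple of $(\sqrt{a'},\sqrt{b'})$. The cosine of the angle between these vectors is $2\sqrt{a'b'}/(a'+b')=\cos\beta'$. Conjugating by orthogonal matrices, we can turn any nonzero planar vector through $\beta'$, in either sense, by a symmetric matrix with eigenvalues $a'$ and $b'$.

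Let $v_0=(1,0)$. Choose such matrices $S_0,\dots,S_{k-1}$ so that each step $v_{l+1}=S_lv_l$ turns counterclockwise through $\beta'$. Choose $S'_0,\dots,S'_{k-1}$ in the same way, starting again from $v_0$ and turning clockwise. Let $D=v_k$. Let $D'=S'_{k-1}\cdots S'_0v_0$ if $G=G^{\rm ex}$, and $D'=v_0$ if $G=G^{\rm fo}$. In both cases the Euclidean angle between $D$ and $D'$ is $\omega'$.

\medskip\noindent\textbf{The training loss.} We construct $P$ with $aI\preceq\nabla^2P\preceq bI$ and set $h=(\frac12\|\cdot\|^2-P)/\alpha$. Then Assumption~\ref{as:train} holds, and one inner step is the map $\nabla P$.

Start from $P_0(w)=\frac\gamma2\|w\|^2+\ip{g_0}w$ and its orbit $u_0=0$, $u_{l+1}=\gamma u_l+g_0$. At each $u_l$ with $l<k$, add a translate of the function in Lemma~\ref{lem:cut}, with $A=\gamma I$, $A'=S_l$ and inner radius $2\|v_l\|$. The outer radii do not depend on $g_0$, and $u_l=(1+\gamma+\dots+\gamma^{l-1})g_0$. The supports are therefore disjoint when $\|g_0\|$ is large. For $k=1$ there is only one support, and we take $g_0=0$. The resulting function has gradient $u_{l+1}+S_lz$ at $u_l+z$ whenever $\|z\|\le2\|v_l\|$.

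Apply Lemma~\ref{lem:cut} again at each $u_l+v_l$, now with $A=S_l$, $A'=S'_l$ and outer radius $\|v_l\|/2$. Call the result $P$. This leaves the gradients at $u_l$ and $u_l+v_l$ unchanged, and makes the Hessian equal to $S'_l$ near $u_l+v_l$.

Let $\bar w=v_0$. The inner iterates from $0$ are $u_l$, and those from $\bar w$ are $u_l+v_l$. Thus $U(\bar w)-U(0)=D$. Moreover, $U$ is affine near $\bar w$, with Jacobian $S'_{k-1}\cdots S'_0$.

\medskip\noindent\textbf{The test loss.} Take an orthonormal basis in which $D$ and $D'$ are positive multiples of $(s,1)$ and $(-s,1)$. Since $1-\theta=(1+\theta)\kappa s^2$,
\[
(1,\kappa s)-\theta\,(1,-\kappa s)=(1+\theta)\kappa s\,(s,1).
\]
We can therefore choose a scale $\tau>0$ and a center $z_0$ such that, in this basis,
\[
U(\bar w)-z_0=\tau(1,\kappa s),\qquad U(0)-z_0=\tau\theta\,(1,-\kappa s).
\]
Let $f$ be the quadratic with minimum value zero at $z_0$ and Hessian $\operatorname{diag}(M,\mu)$ in this basis. Then $f(U(0))=\theta^2f(U(\bar w))$ and $f(U(\bar w))>0$. The gradient $\nabla f(U(\bar w))=\tau M(1,s)$ is orthogonal to $D'$. By the definition of $D'$, this says that $\ip{G(\bar w)}{v_0}=0$.

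\medskip\noindent\textbf{The two tasks.} Let $Q$ be the reflection that fixes the line through $0$ and $v_0$. Task 1 has losses $(h,f)$, and task 2 has losses $(h\circ Q,f\circ Q)$. Then $F_2=F_1\circ Q$ and $G_2(\bar w)=QG_1(\bar w)=-G_1(\bar w)$. Hence $(\bar w,(\frac12,\frac12))$ is stationary for $G$, and
\[
\Phi^*\le\Phi(0)=\theta^2\Phi(\bar w),\qquad\Phi(\bar w)>0 .
\]
This proves the claimed ratio. The average $\bar F=(F_1+F_2)/2$ agrees with $\Phi$ at $0$ and $\bar w$, so the same conclusion holds for it.

Near $\bar w$, each $F_i$ is a positive definite quadratic composed with an invertible affine map. If $G=G^{\rm ex}$, then $\nabla\bar F(\bar w)=0$, so $\bar w$ is a strict local minimizer of $\bar F$. Since $\Phi\ge\bar F$ with equality at $\bar w$, part (i) follows.

If $\omega>\omega_0$, then $\theta=0$, so $\Phi^*=0$ and $z_0=U(0)$. For $k=1$ we have $P(0)=0$ and $\nabla P(0)=0$. Thus $z_0=0$, $h(0)=0$ and $\nabla h(0)=0$. When $H=-\mu$ the training losses are strongly convex, so the origin minimizes all four losses. This proves (ii).
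\end{proof}

\section{Proof of Theorem~\ref{thm:comm}}

Each task will have its own exponentially long list of useful directions. An initialization can help all tasks only if the lists intersect.

\begin{proof}
Put $R=1+\kappa\tan^2\beta$, $\gamma=(a+b)/2$ and $r_0=(1+\sqrt\kappa)/a$. Fix $n\ge2$ so large that
\begin{equation}\label{eq:n}
1-\frac{4br_0}{\sqrt n}>\frac{R'}R .
\end{equation}
Write $w=(x,y)\in\R^n\times\R^{d-n}$, and let $e_i$ be the coordinate vector of $x_i$. By Fact~\ref{f:cap} and a union bound, there are $N=\lfloor e^{(d-n)/(4n^2)}\rfloor$ unit vectors $u_1,\dots,u_N\in\R^{d-n}$ with $|\ip{u_j}{u_l}|\le1/n$ for $j\ne l$.

\medskip\noindent\textbf{The tasks.} Player $i$ receives $S_i\subseteq[N]$ as in Fact~\ref{f:disj} and forms the $1$-Lipschitz function
\[
\zeta_i(w)=\max\big(\{0\}\cup\{\ip{u_j}y:j\in S_i\}\big).
\]
On the hyperplane $E_i=\{x_i=0\}$, prescribe
\[
q_i(w)=-\tfrac12\sin\beta\,\|w\|^2,\qquad\Gamma_i(w)=-\sin\beta\;w-\cos\beta\;\zeta_i(w)e_i .
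\]
For $z,z'\in E_i$, the difference $z-z'$ is orthogonal to $e_i$. Consequently the left side of the condition in Fact~\ref{f:wells} is zero, and
\[
\|\Gamma_i(z)-\Gamma_i(z')\|^2=\sin^2\beta\,\|z-z'\|^2+\cos^2\beta\,|\zeta_i(z)-\zeta_i(z')|^2\le\|z-z'\|^2 .
\]
Extend $q_i$ by Fact~\ref{f:wells}, and put $P_i=\frac\gamma2\|\cdot\|^2+\gamma\sin\beta\;q_i$. Since $\gamma(1-\sin\beta)=a$ and $\gamma(1+\sin\beta)=b$, the function $P_i$ is $a$-strongly convex and $b$-smooth. On $E_i$ it satisfies
\begin{equation}\label{eq:plane}
\nabla P_i(w)=\gamma\cos^2\beta\,\big(w-\tan\beta\;\zeta_i(w)e_i\big).
\end{equation}
Define
\[
h_i=\frac{\frac12\|\cdot\|^2-P_i}\alpha,\qquad f_i(w)=\frac M2(1+x_i)^2+\frac\mu2\big(\|w\|^2-x_i^2\big),
\]
so that $F_i=f_i\circ\nabla P_i$. We first analyze these tasks and then smooth the training losses.

Since $\nabla P_i(0)=0$, we have $\|\nabla P_i(w)\|\ge a\|w\|$. Also $f_i(z)\ge\frac\mu2\|z+e_i\|^2$. It follows that
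\begin{equation}\label{eq:far}
F_i(w)\ge\frac\mu2(ar_0-1)^2=\frac M2\qquad\text{whenever }\|w\|\ge r_0 .
\end{equation}

\noindent\textbf{Intersecting sets.} Suppose that $j$ belongs to every $S_i$. At $w=(0,\,ru_j/(\gamma\cos^2\beta))$ with $r\ge0$, equation \eqref{eq:plane} gives, for every $i$,
\[
F_i(w)=\frac M2(1-r\tan\beta)^2+\frac\mu2r^2 .
\]
For $r=\kappa\tan\beta/R$, this equals $M/(2R)$. By \eqref{eq:far}, that point has norm less than $r_0$ and so lies in $\W$. Hence $\Phi^*\le M/(2R)$, and the same bound holds for the minimum of the average.

\medskip\noindent\textbf{Disjoint sets.} Suppose that the sets are pairwise disjoint, and let $\|w\|\le r_0$. The positive values among $\zeta_1(w),\dots,\zeta_n(w)$ are attained by distinct vectors $u_j$. The Gram matrix of at most $n$ such vectors has norm at most $2$, so $\sum_i\zeta_i(w)^2\le2\|y\|^2$. Therefore $\sum_i(x_i^2+\zeta_i(w)^2)\le2r_0^2$.

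Let $s_i=\ip{\nabla P_i(w)}{e_i}$. Compare $w$ with its projection onto $E_i$, where $\zeta_i$ takes the same value. Smoothness and \eqref{eq:plane} give
\[
|s_i|\le b|x_i|+\gamma\sin\beta\cos\beta\;\zeta_i(w)\le b\big(|x_i|+\zeta_i(w)\big).
\]
By Cauchy--Schwarz, $\frac1n\sum_i|s_i|\le2br_0/\sqrt n$. Since $F_i(w)\ge\frac M2(1+s_i)^2\ge\frac M2(1-2|s_i|)$,
\begin{equation}\label{eq:no}
\Phi(w)\ge\frac1n\sum_iF_i(w)\ge\frac M2\Big(1-\frac{4br_0}{\sqrt n}\Big).
\end{equation}
By \eqref{eq:far}, this bound holds on all of $\R^d$.

\medskip\noindent\textbf{Smoothing.} Convolve each $P_i$ with a $C^\infty$ probability density supported in the ball of radius $\eta$. The result is $C^\infty$ and has a Lipschitz Hessian with spectrum in $[a,b]$, so the new training losses satisfy Assumption~\ref{as:train}. The map $\nabla P_i$ changes by at most $b\eta$ at every point. Thus $\sqrt{F_i}$ changes by at most $b\eta\sqrt{M/2}$, and so do the square roots of the maximum and of the average.

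By \eqref{eq:n} and \eqref{eq:no}, we can choose $\eta>0$, $c_0>0$ and $0<v_1<v_0$, all independent of $d$, with two properties. For intersecting sets, $R'\Phi^*+c_0\le v_1$. For disjoint sets, $\frac1n\sum_iF_i\ge v_0$ everywhere.

\medskip\noindent\textbf{The reduction.} Each player builds its task from $S_i$ alone, and the players run the given protocol to obtain $\hat w$. Player $i$ then announces $\min\{F_i(\hat w),nv_0\}$ to accuracy $(v_0-v_1)/3$. This takes a number of bits independent of $d$.

For disjoint sets, the mean of these truncated losses is at least $v_0$. For intersecting sets, it is at most $v_1$ with probability at least $2/3$, whether the protocol approximates the maximum or the average. The announcements therefore distinguish the two cases. By Fact~\ref{f:disj}, the protocol uses $\Omega(N/n^2)-\mathcal O(1)$ bits. After decreasing $c_0$ so that $c_0<1/(4n^2)$, this is at least $e^{c_0d}$ for all large $d$.
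\end{proof}

\end{document}
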